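# Optimal Sketching and Sampling for Empirical Mutual Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mutual information of two table columns is usually approximated from a uniform subsample of the rows. If each column takes $c$ values, additive error $\epsilon$ then costs about $c^2/\epsilon+1/\epsilon^2$ rows. We determine, up to logarithmic factors, how much better any method that summarizes each column separately can do. For a table with $N$ rows, the optimal size of a per-column sketch is

$$\min\Big\{N,\ \frac1{\epsilon^2}+\min\Big(\frac c{\epsilon^2},\frac{c^{3/2}}{\epsilon}\Big)\Big\}.$$

The same quantity is the optimal number of entries read per feature when features are filtered against a common target without preprocessing. If per-column data structures can be probed adaptively, the optimum falls to $\min\{N,\ 1/\epsilon^2+\min(c,\sqrt N)/\epsilon\}$. One sampling rule attains all three bounds, and it is also an optimal sketch for the joint entropy of any fixed number of columns. The lower bounds are unconditional. We prove them by extending the moment-matching method from random samples to interactive communication protocols.

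## 1 INTRODUCTION

Feature selection, decision tree learning and structure learning ask for the mutual information of many pairs of columns in a large table. An approximate answer is usually enough, and the standard way to get one is to subsample the rows. Wang and Ding [1] derived confidence intervals for the empirical entropy of a table from such a subsample, and used them to rank and filter features. They left the tightness of their bounds open.

The expensive part of these bounds is the support size. Two columns with $c$ values each form up to $c^2$ pairs. On a sufficiently large table, every estimator based on a uniform subsample needs about $c^2/\epsilon$ rows, up to a logarithmic factor [2–4]. The experiments in [1] admit $c$ up to $10^4$ on fewer than $10^7$ rows, so $c^2$ can exceed the size of the table.

A table, unlike an unknown distribution, need not be accessed through uniform samples. We can choose which entries to read, and we can compress or index each column in advance. In this work, we ask what the best method is once these options are allowed. Table 1 gives the answer.

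**Table 1: Cost of approximating mutual information, up to logarithmic factors. The last three rows hold for all $N$, after capping at $N$.**

| Access | Optimal cost | Source |
|---|---|---|
| Uniform subsample, $N$ large | $\epsilon^{-2}+c^2/\epsilon$ | [2–4] |
| Any per-column sketch | $\epsilon^{-2}+\min(c/\epsilon^2,\ c^{3/2}/\epsilon)$ | this work |
| Adaptive reads of a feature, target known | $\epsilon^{-2}+\min(c/\epsilon^2,\ c^{3/2}/\epsilon)$ | this work |
| Any per-column index | $\epsilon^{-2}+\min(c,\sqrt N)/\epsilon$ | this work |

Our contributions are as follows.

- We give a sampling rule that keeps an entry, roughly, when a hash of its row times a hash of its value is small. At constant accuracy it stores $\tilde O(c)$ entries per column, where a uniform subsample needs $\tilde\Omega(c^2)$. (Section 3.1)
- We prove that the rule is optimal in each of the three models, in all parameters at once. The main step shows that a short protocol responds to the mass of a single cell like a low-degree polynomial. (Sections 3.2–3.5)
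- We obtain ranking and filtering algorithms that pay the $c^2$ term once for the target, rather than once per feature. We show that the per-feature cost of filtering is optimal. (Section 4)

## 2 PRELIMINARIES

We first define the aggregates and the access models. We then state the two published theorems that our proofs use.

### 2.1 Entropy and Mutual Information

A table has $N$ rows and columns $X_1,\dots,X_d$ with values in $[c]$. A *cell* is a tuple $v\in[c]^d$, and $n_v$ is the number of rows equal to $v$. The empirical joint entropy and mutual information are

$$\mathcal H=\sum_v\frac{n_v}N\log\frac N{n_v},\qquad \mathcal I(X_1,X_2)=\mathcal H(X_1)+\mathcal H(X_2)-\mathcal H(X_1,X_2).$$

Logarithms are natural unless marked, and empty cells contribute zero. A method *$\epsilon$-approximates* a quantity if, on every table, its additive error is at most $\epsilon$ with probability at least $2/3$.

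The number $d\ge2$ is fixed. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(c/\epsilon)$ and nothing that depends on $N$.

### 2.2 Access Models

All parts of a method share random bits, and computation is free. A method has cost $T$ in the following senses.

- **Sketches.** Each column is mapped separately to at most $T$ bits. The answer is computed from these strings.
- **Entry reads** ($d=2$). The target $X_1$ is known. The algorithm adaptively reads at most $T$ entries of the feature $X_2$, which has not been preprocessed.
- **Indexes** ($d=2$). Each column is turned separately into a data structure of any size. The algorithm adaptively probes at most $T$ bits.

### 2.3 Communication and Hypercontractivity

In a protocol, Alice holds $x$, Bob holds $y$, and they use public and private coins. All input sets are finite. The transcript $\Pi$ includes the public coins and determines the output. Its law factors as

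$$\Pr[\Pi=\tau\mid x,y]=\alpha_\tau(x)\beta_\tau(y).\tag{1}$$

For random inputs, the *information costs* are $I_1=I(X;\Pi\mid Y)$ and $I_2=I(Y;\Pi\mid X)$, measured in bits. They are at most the numbers of bits sent by Alice and by Bob, respectively.

**Lemma 2.1 (Gap-Hamming [5]).** *Deciding with probability $2/3$ whether two $n$-bit strings have Hamming distance at most $n/2-\sqrt n$ or at least $n/2+\sqrt n$ requires $\Omega(n)$ bits of communication.*

**Lemma 2.2 (Hypercontractivity [6, Ch. 9]).** *For $f:\{\pm1\}^n\to\mathbb R$ and $0\le u\le1$, we have $\sum_Vu^{|V|}\hat f(V)^2\le\|f\|_{1+u}^2$. In particular, the sum is at most $\alpha^{-2u}$ when $f$ is the density of the uniform distribution on a set of measure $\alpha$.*

## 3 THEORETICAL BOUNDS

Define

$$\sigma_d(\epsilon)=\min\Big\{N,\ \frac1{\epsilon^2}+c^{d-1}\min\Big(\frac1{\epsilon^2},\frac{\sqrt c}\epsilon\Big)\Big\},\qquad 
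\kappa(\epsilon)=\min\Big\{N,\ \frac1{\epsilon^2}+\frac{\min(c,\sqrt N)}\epsilon\Big\}.$$

**Theorem 3.1.** *There is $\epsilon_0>0$ such that for all $c\ge3$, $N\ge16$ and $\epsilon\le\epsilon_0$, the least cost of $\epsilon$-approximating $\mathcal H$ is*

*(a) $\tilde\Theta(\sigma_d(\epsilon))$ for sketches;*

*(b) $\tilde\Theta(\sigma_2(\epsilon))$ for entry reads;*

*(c) $\tilde\Theta(\kappa(\epsilon))$ for indexes.*

*For $d=2$, the same bounds hold for $\mathcal I(X_1,X_2)$. The upper bounds hold for all $\epsilon\le1/2$.*

### 3.1 Upper Bounds

**A telescoping identity.** Keep each row independently with probability $M/N$, and let $m_v$ be the resulting cell counts. Put

$$H_M=E\sum_v\frac{m_v}M\log\frac M{m_v},$$

so that $H_N=\mathcal H$. For $B\sim\mathrm{Bin}(m,1/2)$, let

$$\psi(m)=E\Big[B\log\frac{2B}m+(m-B)\log\frac{2(m-B)}m\Big],\qquad\psi(0)=0.$$

Relative entropy is nonnegative and at most the $\chi^2$ divergence. Hence $0\le\psi(m)\le E(2B-m)^2/m=1$. Splitting the subsample into two halves by fair coins and averaging over the halves gives

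$$H_M-H_{M/2}=\frac1M\,E\sum_v\psi(m_v).\tag{2}$$

In particular, $0\le\mathcal H-H_M\le c^d/M$ whenever $N/M$ is a power of two.

**The sampling rule.** Let $\Lambda=\log_2(c/\epsilon)$, and let $\sigma$ be the bound to be attained, either $\sigma_d$ or $\kappa$. If $\Lambda^2\sigma\ge N$, use the whole table. Otherwise choose $s\in[\Lambda^2\sigma,2\Lambda^2\sigma)$ with $N/s$ a power of two. Put $M_l=2^ls$. Let $L\ge0$ be least with $M_L\ge\min(N,c^d/\epsilon)$, so that $L=O(\Lambda)$.

Draw independent uniform numbers in $[0,1]$: one $u(i)$ for each row $i$, and one $g_j(x)$ for each column $j$ and value $x$. Column $j$ stores row $i$, together with its value $x$, if

$$u(i)\le M_l/N\quad\text{and}\quad g_j(x)\le2^{-l}\qquad\text{for some }0\le l\le L.\tag{3}$$

The expected number of stored rows is at most $(L+1)s$.

**The estimator.** Let $m^l_v$ count the rows of cell $v$ with $u(i)\le M_l/N$. Let $\zeta_j=2^l\,\mathbf 1[g_j(v_j)\le2^{-l}]$, which has mean one. Output

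$$\hat{\mathcal H}=\sum_v\frac{m_v^0}s\log\frac s{m_v^0}+\sum_{l=1}^L\frac1{M_l}\sum_vw_v^l\,\psi(m_v^l),$$

where the weight $w^l_v$ in the three models is

$$\text{(a) }\ \prod_j\zeta_j,\qquad\text{(b) }\ \zeta_1,\qquad\text{(c) }\ 1-(1-\zeta_1)(1-\zeta_2).$$

The count $m_v^l$ is available whenever $w_v^l\ne0$, and always at level $0$. In (a), join the sketches on their rows. In (b), read the feature at the rows stored for the target. In (c), read each column at the rows stored for the other.

*Proof of the upper bounds.* By (2), $E\hat{\mathcal H}=H_{M_L}$, so the bias is at most $\epsilon$.

Consider level $0$. Increasing $m$ by one changes $m\log(s/m)$ by at most $1+\log s+(m+1)/s$. Each count has mean at most $s$. The Efron–Stein inequality therefore bounds the variance by $O(\log^2s/s)=O(\epsilon^2)$.

Now fix a level $l\ge1$, and write $M=M_l$ and $\Psi=\sum_v\psi(m_v^l)$. The cell counts are independent, so

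$$\operatorname{Var}\Psi\le E\Psi\le\min(M,c^d).$$

Thus the randomness of $u$ contributes variance at most $1/M\le\epsilon^2/\Lambda^2$.

Condition on $u$. Expand $w_v^l-1$ in the monomials $\prod_{j\in S}(\zeta_j-1)$, where $\emptyset\ne S\subseteq[d]$. Monomials with different $(S,v_S)$ are orthogonal, and each has second moment at most $(M/s)^{|S|}$. At most $c^{d-|S|}$ cells share a given $v_S$. So a set $S$ of size $k$ contributes variance at most

$$\frac{(M/s)^k\,c^{d-k}\min(M,c^d)}{M^2}.\tag{4}$$

For $k=1$, since $M\ge s$, this is at most $\min(c^{d-1}/s,\ c^{2d-1}/s^2)$. For $k\ge2$, since $M\le2c^d/\epsilon$, it is at most $2^d\epsilon^2\big(c^{d-1}/(\epsilon s)\big)^k$. Both bounds are $O(\epsilon^2/\Lambda^2)$ in cases (a) and (b). In case (c), only $S=\{1,2\}$ occurs, and (4) is at most $\min(N,c^2)/s^2\le\epsilon^2/\Lambda^2$.

Adding standard deviations over the levels gives root mean square error $O(\epsilon)$. After rescaling $\epsilon$, the failure probability is at most $1/10$.

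Name each stored row by its rank in the order of $u$. In (c), also store each column in that order. Give up if a sketch size, or the number of rows with $u(i)\le M_L/N$, exceeds $10(d+1)$ times its bound in expectation. This adds at most $1/10$ to the failure probability. The cost is then $O(\Lambda^3\sigma)$ entries of $O(\Lambda)$ bits each.

For mutual information, level $0$ also approximates each single-column entropy. Its bias there is at most $c/s$, which is at most $\epsilon$ in cases (a) and (b). In case (c), each column stores its own entropy, rounded to $O(\Lambda)$ bits. ∎

### 3.2 Planting Rows in One Cell

We now show that a short protocol depends on the mass of one cell almost like a low-degree polynomial.

For $p\le1/2$, let $\mu_p$ be the product Bernoulli$(p)$ measure on $\{0,1\}^n$. Write $x_W=\prod_{i\in W}x_i$. A nonempty set $A$ is *spread* if $E[x_W\mid A]\le(4p)^{|W|}$ for every $W$.

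**Lemma 3.2.** *Let $A$ be spread with $\mu_p(A)\ge4^{-D}$, where $D\ge2$. For disjoint $W,V$, put*

$$\chi(W,V)=E\Big[x_W\prod_{i\in V}(x_i/p-1)\ \Big|\ A\Big].$$

*Then $|\chi(W,V)|\le(4p)^{|W|}5^{|V|}$. Moreover, for every $W$ and $h$,*

$$\sum_{|V|=h}\chi(W,V)^2\le16\,(4p)^{2|W|}(6D/p)^h.$$

*Proof.* For the first bound, use $|x_i/p-1|\le x_i/p+1$ and expand.

For the second, let $\theta=E[x_W\mid A]$, which we may assume is positive. Let $A'$ be the section of $A$ obtained by setting the coordinates in $W$ to one. Its measure is $\alpha'=\mu_p(A)\theta/p^{|W|}$.

Generate the other coordinates from a random set $K$ and uniform signs $\xi_i$. Each $i$ lies in $K$ independently with probability $2p$, and $x_i=1$ exactly when $i\in K$ and $\xi_i=1$. Given $x$, the coordinates remain independent, and

$$E[\mathbf 1_{i\in K}\,\xi_i\mid x]=\frac{x_i-p}{1-p},\qquad\Pr[i\in K\mid x]\le x_i+2p.$$

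Let $f_K$ be the density of $\xi$ given $K$ and $A'$. The first identity gives

$$\Big(\frac p{1-p}\Big)^{h}\chi(W,V)=E\big[x_W\mathbf 1_{V\subseteq K}\,\hat f_K(V)\mid A\big].$$

The second, together with spreadness, gives $E[x_W\mathbf 1_{V\subseteq K}\mid A]\le(4p)^{|W|}(6p)^h$. By Cauchy–Schwarz,

$$p^{2h}\chi(W,V)^2\le(4p)^{|W|}(6p)^h\,\theta\,E[\hat f_K(V)^2\mid A'].$$

Put $\alpha_K=\Pr[A'\mid K]$. Then $E[1/\alpha_K\mid A']\le1/\alpha'$. Lemma 2.2 with $u=1/D$, followed by Jensen's inequality, gives

$$\sum_{|V|=h}E[\hat f_K(V)^2\mid A']\le D^h\alpha'^{-2/D}.$$

Finally, $\theta\alpha'^{-2/D}\le16\,\theta^{1-2/D}p^{2|W|/D}\le16(4p)^{|W|}$. ∎

We work with a relaxation of protocols. A *test of cost $(T_1,T_2)$* is a function $\Phi=\sum_ew_e\mathbf 1_{A_e\times B_e}$, with $w_e\ge0$, such that for all $x$ and $y$,

$$\Phi(x,y)\le1,\qquad\sum_{e:\,y\in B_e}w_e\le2^{T_1},\qquad\sum_{e:\,x\in A_e}w_e\le2^{T_2}.$$

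Let $p,q\le1/2$, $\nu_0=\mu_p\times\mu_q$ and $\lambda=npq$. For complex $z$, let $\nu_z$ have density

$$\prod_{i=1}^n\big(1+z(x_iy_i-pq)\big)$$

with respect to $\nu_0$. For real $0\le t\le1/(pq)$, the measure $\nu_t$ is obtained from $\nu_0$ by overwriting each row with $(1,1)$ independently with probability $tpq$.

**Lemma 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Let $r\ge\max(1,1/\lambda)$. Let $\Phi$ be a test of cost $(T_1,T_2)$, where*

$$T:=\min(T_1,T_2)\ge\lambda r^2,\qquad T_1\le\frac{\gamma\,np}{(r\lambda)^4},\qquad T_2\le\frac{\gamma\,nq}{(r\lambda)^4}.$$

*Then for every $k$ there is a polynomial $P$ of degree at most $k$ such that*

$$|E_{\nu_t}\Phi-P(t)|\le6\cdot2^{-k}+2^{-T}\qquad(0\le t\le r/2).$$

*Proof.* Put $D_j=3T_j$. The hypotheses give $rqD_1\le3\gamma$ and $rpD_2\le3\gamma$. For small $\gamma$, they also give $D_1+D_2\le n/2$ and $rpq<1$.

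*Step 1: decomposition.* Partition each $A_e$ greedily. While the remainder $A$ has measure at least $4^{-D_1}$, choose an inclusion-maximal set $U$ with $E[x_U\mid A]\ge(4p)^{|U|}$, and remove the part $A\cap\{x_U=1\}$. The empty set satisfies the inequality, so $U$ exists. We call it the *core* of the part.

By maximality, the part is spread on the coordinates outside $U$. Its measure there is at least $4^{|U|-D_1}$, which also forces $|U|\le D_1$. Partition each $B_e$ in the same way.

Let $\Phi'\le\Phi$ be obtained by deleting the final remainders. The definition of cost gives

$$E_{\nu_0}(\Phi-\Phi')\le2^{T_1}4^{-D_1}+2^{T_2}4^{-D_2}\le2\cdot2^{-5T}.$$

For $0\le t\le r$, the density of $\nu_t$ has second moment at most $e^{\lambda r^2}\le e^T$. Since $0\le\Phi-\Phi'\le1$, Cauchy–Schwarz gives

$$E_{\nu_t}(\Phi-\Phi')\le2^{-T}.\tag{5}$$

*Step 2: one pair of parts.* Let $Q$ be the product of two parts, with cores $U_1,U_2$ and coefficients $\chi_1,\chi_2$ as in Lemma 3.2. Call the rows outside $U_1\cup U_2$ *free*. On a free row, write $\bar x_i=x_i/p-1$ and $\bar y_i=y_i/q-1$. The density factor of that row is $1+zpq(\bar x_i+\bar y_i+\bar x_i\bar y_i)$. Expanding,

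$$\nu_z(Q)=\nu_0(Q)\,\big(1+z(1-pq)\big)^{|U_1\cap U_2|}\,(1-zpq)^{|U_1\triangle U_2|}\,Z(z),\tag{6}$$

where

$$Z(z)=\sum_{\substack{W_1\subseteq U_2\setminus U_1\\W_2\subseteq U_1\setminus U_2}}\Big(\frac z{1-zpq}\Big)^{|W_1|+|W_2|}\sum_{V_1,V_2\text{ free}}(zpq)^{|V_1\cup V_2|}\chi_1(W_1,V_1)\chi_2(W_2,V_2).$$

We claim that $|Z(z)-1|\le1/2$ for $|z|\le r$.

Fix $W_1,W_2$ and put $\omega=(4p)^{|W_1|}(4q)^{|W_2|}$. In the inner sum, the term $V_1=V_2=\emptyset$ is at most $\omega$. Consider the terms with $|V_1\cup V_2|=j\ge1$. Each arises $j!$ times from an ordered tuple of $j$ distinct free rows and one of $3^j$ patterns. The pattern assigns each position to $V_1$, to $V_2$, or to both.

Fix a pattern. One of the two sets, say $V_1$, has size $h\in[j/2,j]$. For a uniform tuple, $V_1$ is uniform among at least $(n/(2h))^h$ sets. By Lemma 3.2 and Cauchy–Schwarz, the mean of $|\chi_1|$ is at most

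$$4(4p)^{|W_1|}\Big(\frac{12D_1h}{np}\Big)^{h/2}\le4(4p)^{|W_1|}\Big(\frac{36\gamma}{(r\lambda)^4}\Big)^{j/4}j!.$$

Here we used $36\gamma\le1$ and $j^{j/2}\le j!$. Also $|\chi_2|\le(4q)^{|W_2|}5^j$, and there are at most $n^j$ tuples. So the terms with $|V_1\cup V_2|=j$ have total modulus at most $4\omega\eta^j$, where $\eta=15(36\gamma)^{1/4}$.

For small $\gamma$ we have $|z/(1-zpq)|\le2r$, and

$$\sum_{W_1,W_2}(2r)^{|W_1|+|W_2|}\omega\le e^{8r(pD_2+qD_1)}\le e^{48\gamma}.$$

The term with all four sets empty equals $1$. Therefore $|Z(z)-1|\le e^{48\gamma}\big(1+4\eta/(1-\eta)\big)-1$, which proves the claim for small $\gamma$.

*Step 3: comparison with a probability measure.* Compare (6) at a point $|z|\le r$ with (6) at $z=r$. The first power has its largest modulus at $r$. The second changes by a factor of at most $2$, because $rpq(D_1+D_2)\le3\gamma$. The factor $Z$ changes by a factor of at most $3$. Hence $|\nu_z(Q)|\le6\nu_r(Q)$.

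Summing with the weights $w_e$, the polynomial $G(z)=\int\Phi'\,d\nu_z$ satisfies $|G(z)|\le6E_{\nu_r}\Phi'\le6$ on the disc $|z|\le r$. By Cauchy's estimate, its $j$-th coefficient has modulus at most $6r^{-j}$. Let $P$ be its truncation to degree $k$, and apply (5). ∎

### 3.3 A Hard Block

We need two priors with matching moments, of the kind used in [3, 4]. The following construction is explicit.

**Lemma 3.4.** *There is a constant $C_0$ such that, for every $k\ge2$, there are random variables $R_0,R_1\in[0,k^2]$ with the same first $k$ moments, with mean at most $1/2$, and with*

$$E[R_0\log R_0]-E[R_1\log R_1]\ge\frac2{5C_0}.$$

*Proof.* Take the nodes $\{2,3\}\cup\{1,4,9,\dots,k^2\}$, and put $\omega_x=\prod_{y\ne x}(1-x/y)^{-1}$. These are the Lagrange weights for evaluation at $0$. Hence $\sum_x\omega_xx^j=0$ for $1\le j\le k$.

We have

$$\prod_{j\le k,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(k-i)!\,(k+i)!}{2\,k!^2}\ge\frac12.$$

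The factors from the nodes $2$ and $3$ then give $|\omega_{i^2}|=O(i^{-4})$. The weights $\omega_2,\omega_3$ are bounded, since their products converge to nonzero limits. So $\sum_x|\omega_x|x\le C_0$ for an absolute constant $C_0$.

Partial fractions give $\prod_x(1+t/x)^{-1}=\sum_x\omega_xx/(x+t)$. Integrating and using $\sum_x\omega_xx=0$,

$$-\sum_x\omega_xx\log x=\int_0^\infty\prod_x(1+t/x)^{-1}dt\ge\Big(\sum_x\frac1x\Big)^{-1}\ge\frac25.$$

Let $R_0=x$ with probability $\max(-\omega_x,0)/C_0$, and let $R_1=x$ with probability $\max(\omega_x,0)/C_0$. Put the remaining mass of each at $0$. ∎

Fix a constant $C_1\ge6$ with $2C_1/(5C_0)\ge8+4\log(C_1+5)$. Let $\ell,a,b,J$ be positive integers with

$$a,b\ge\ell^{14},\qquad C_1abJ\le2^\ell.$$

Below, $o(1)$ refers to $\ell\to\infty$, uniformly in $a,b,J$. Apply Lemma 3.4 with $k=2\ell$, and put

$$\bar\rho=C_1E R_0,\qquad n_0=ab(\lceil\bar\rho\rceil+2J)\le C_1abJ.$$

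A *block* is a table with $n_0$ rows in $[a]\times([b]\cup\{*\})$. Alice holds its first column and Bob its second. The cells in $[a]\times[b]$ are *active*. For $z\in\{0,1\}$, the distribution $\mathcal D_z$ on blocks is generated as follows.

1. For each active cell $v$, draw $\rho_v$ independently with the law of $C_1R_z$.
2. Independently for each row, *plant* it in cell $v$ with probability $\rho_v/n_0$. If $\sum_v\rho_v>n_0$, plant nothing.
3. Give each remaining row two independent entries. The first is uniform in $[a]$. The second is uniform in $[b]$ with probability $1/J$, and is $*$ otherwise.

Define the statistic $F=\frac1{ab}\sum_vn_v\log n_v$, where the sum is over all cells of the block.

**Lemma 3.5.** *(i) There is a number $F_0$ such that, with probability $1-o(1)$, $F\ge F_0+1$ under $\mathcal D_0$ and $F\le F_0-1$ under $\mathcal D_1$.*

*(ii) Every test $\Phi$ of cost $(Jb/\ell^9,\ a/\ell^9)$ satisfies $|E_{\mathcal D_0}\Phi-E_{\mathcal D_1}\Phi|=o(1)$.*

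*Proof.* (i) We have $\rho_v=O(\ell^2)$. By Chebyshev's inequality, the averages of $\rho_v$ and of $\rho_v\log\rho_v$ are within $o(1)$ of their means, with probability $1-o(1)$.

Given such $\rho$, each active count is binomial with mean $s_v=\rho_v+\beta$, where

$$\beta=\frac{n_0-\sum_w\rho_w}{Jab}\in[1,4].$$

Jensen's inequality, applied directly and after size-biasing, gives $s_v\log s_v\le E[n_v\log n_v]\le s_v\log(1+s_v)$. Hence

$$0\le E[n_v\log n_v]-\rho_v\log\rho_v\le5+4\log(\rho_v+4).$$

A row is active with probability $O(ab/n_0)$, and it changes the sum over active cells by $O(\ell)$. By Efron–Stein, that sum has conditional variance $O(ab\ell^2)$. So, up to $o(1)$ in probability, the active part of $F$ exceeds $E[\rho_v\log\rho_v]$ by an amount in $[0,\ 5+4\log(C_1+5)]$. By the choice of $C_1$, the resulting ranges for $z=0$ and $z=1$ are at least $3$ apart.

Let $n_*$ be the number of starred rows, and let $\hat\pi$ be the empirical distribution of their first entries. The starred cells contribute

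$$n_*\log(n_*/a)+n_*\,d_{KL}(\hat\pi,\text{uniform})$$

to $abF$. The second term is nonnegative, and the $\chi^2$ bound shows that its mean is at most $a=o(ab)$. Under both distributions, $n_*$ is within $O(\ell^2\sqrt{ab})$ of $(1-1/J)(n_0-\bar\rho ab)$ in probability. So the first term is within $O(\ell^3\sqrt{ab})=o(ab)$ of a number that does not depend on $z$. This proves (i).

(ii) Switch the priors from $R_0$ to $R_1$ one cell at a time. There are at most $2^\ell$ cells, so it suffices to show that each switch changes $E\Phi$ by $O(4^{-\ell})$.

Consider the switch at $v=(v_1,v_2)$. Condition on the $\rho_w$ for $w\ne v$, and on the rows planted in those cells. Let $n'=n_0-\sum_{w\ne v}\rho_w$, and let $n$ be the number of other rows. By the Hoeffding and Chernoff bounds, we have $n'\in[Jab,4Jab]$ and $n\in[Jab/2,5Jab]$, except with probability $O(4^{-\ell})$. When $n'$ is in this range, the law of what we conditioned on does not depend on $\rho_v$.

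On the $n$ other rows, let $x_i$ indicate that the first entry is $v_1$, and let $y_i$ indicate that the second is $v_2$. Then $(x,y)\sim\nu_t$ with

$$p=\frac1a,\qquad q=\frac1{Jb},\qquad\lambda\in[\tfrac12,5],\qquad t=\frac{Jab}{n'}\,\rho_v\le4C_1\ell^2.$$

Draw in advance the entry that each row takes in each column when its indicator is zero, and condition on these entries too. Each column is now a function of its own indicator vector. So $\Phi$ becomes a test on $(x,y)$ of the same cost.

Take $r=8C_1\ell^2$. Then $\lambda r^2=O(\ell^4)$, while both costs are at least $\ell^5$. Also $(r\lambda)^4=O(\ell^8)$, $np\ge Jb/2$ and $nq\ge a/2$. Thus Lemma 3.3 applies for large $\ell$. With $k=2\ell$, it shows that the conditional mean of $\Phi$ is within $O(4^{-\ell})$ of a polynomial of degree at most $2\ell$ in $\rho_v$. That polynomial has the same mean under both priors. ∎

### 3.4 From One Block to Many

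The next lemma turns a protocol with small information costs into a test. The truncation comes from [7, 8]. We keep the two costs separate.

**Lemma 3.6.** *Suppose a protocol has information costs $I_1,I_2$ under some input distribution, and accepts $(x,y)$ with probability $\Phi_0(x,y)$. For any $T_1,T_2>0$, there is a test $\Phi\le\Phi_0$ of cost $(T_1,T_2)$ with*

$$E(\Phi_0-\Phi)\le\frac{I_1+1}{T_1}+\frac{I_2+1}{T_2}.$$

*Proof.* In the notation of (1), put $\alpha'_\tau(y)=E[\alpha_\tau(X)\mid Y=y]$ and $\beta'_\tau(x)=E[\beta_\tau(Y)\mid X=x]$. Set these to zero at values of probability zero. For each accepting $\tau$ and all $s,u>0$, take the rectangle

$$\{x:\ s\le\alpha_\tau(x),\ u\le2^{T_2}\beta'_\tau(x)\}\times\{y:\ u\le\beta_\tau(y),\ s\le2^{T_1}\alpha'_\tau(y)\}$$

with weight $ds\,du$. These rectangles add up to

$$\Phi=\sum_{\tau\text{ accepting}}\min(\alpha_\tau,2^{T_1}\alpha'_\tau)\,\min(\beta_\tau,2^{T_2}\beta'_\tau)\le\Phi_0.$$

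The rectangles whose second side contains $y$ have total weight at most $2^{T_1}\sum_\tau\alpha'_\tau(y)\beta_\tau(y)\le2^{T_1}$. The condition for $x$ is symmetric.

The variable $\log_2(\alpha_\Pi(X)/\alpha'_\Pi(Y))$ is a log-likelihood ratio with mean $I_1$. Its negative part has mean at most $\max_{0<t\le1}t\log_2(1/t)<1$. By Markov's inequality, it exceeds $T_1$ with probability at most $(I_1+1)/T_1$. The same argument applies to Bob. Outside these two events, nothing is truncated. ∎

The following is a real-valued version, with two costs, of the gap-majority lemma of Sawettamalya and Yu [9]. The way the protocol is split comes from [10, 11].

**Lemma 3.7.** *Let $F(x,y)\in[0,B]$. Suppose a protocol on $m$ independent copies of $(X,Y)$ has information costs $I_1,I_2$ and residual variance $V=E\operatorname{Var}(\sum_iF(X_i,Y_i)\mid\Pi)$. Then some protocol on one copy has residual variance at most $4V/m+1/50$, and information costs at most $4I_j/m+4\log_2(20mB+1)$ for $j=1,2$.*

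*Proof.* Split the copies into nonempty groups $(X',Y')$ and $(X'',Y'')$, with sums $S'$ and $S''$. Define two protocols.

- On input $(X',Y')$, draw $Y''$ publicly, let Alice draw $X''$ given $Y''$, and run the protocol. Alice then announces $E[S'\mid X',Y'',\Pi]$.
- On input $(X'',Y'')$, draw $X'$ publicly, let Bob draw $Y'$ given $X'$, and run the protocol. Bob then announces $E[S''\mid X',Y'',\Pi]$.

Both announcements are rounded down to a multiple of $1/20$.

Given $(X',Y'')$, the variables $Y'$ and $X''$ are independent. By (1), they remain independent given $\Pi$ as well. Therefore

$$V\ge E\operatorname{Var}(S'\mid X',Y'',\Pi)+E\operatorname{Var}(S''\mid X',Y'',\Pi).$$

So the two new residual variances sum to at most $V+2/400$.

Before the announcements, Alice's two costs sum to

$$I(X';\Pi\mid Y',Y'')+I(X'';\Pi\mid X',Y'').$$

By the same independence, conditioning the second term on $Y'$ cannot decrease it. The chain rule then bounds the sum by $I_1$. Bob's costs are symmetric. Each announcement adds at most $\log_2(20mB+1)$ to its sender's cost and nothing to the other cost.

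After $m-1$ splits we have $m$ single-copy protocols. By Markov's inequality, one of them is within four times the average in all three quantities. ∎

A *grid table* consists of $m=k_1k_2$ blocks, indexed by $(i,j)\in[k_1]\times[k_2]$. In block $(i,j)$, first entries are tagged with $i$ and second entries with $j$, so different blocks occupy different cells. Every row is repeated $\lfloor N/(mn_0)\rfloor$ times. The remaining rows all go to one fixed cell, whose first entry is a fresh value. The two columns take at most $k_1a+1$ and $k_2(b+1)$ values.

**Theorem 3.8.** *Let $\ell$ be at least a sufficiently large constant, and suppose*

$$a,b\ge\ell^{14},\qquad C_1mabJ\le\min(N,2^\ell),\qquad20C_1J\epsilon\sqrt m\le1.$$

*In any protocol that $\epsilon$-approximates $\mathcal H$ on all grid tables, either Alice sends at least $mJb/\ell^{11}$ bits or Bob sends at least $ma/\ell^{11}$ bits, in the worst case.*

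*Proof.* Suppose both send less. Draw the blocks independently from $(\mathcal D_0+\mathcal D_1)/2$.

The repeated rows form a known fraction $\phi\ge1/2$ of the table. Hence $\mathcal H$ is a known constant minus $\phi\frac{ab}{mn_0}\sum F$, where the sum is over blocks. The protocol therefore approximates $\sum F$ within $2C_1Jm\epsilon\le\sqrt m/10$.

This sum lies in $[0,4^\ell]$. Take the median of $O(\ell)$ runs, so that the failure probability is at most $2^{-5\ell}$, and clip it to that range. The residual variance is then at most $m/100+2^{-\ell}$.

Lemma 3.7 gives a protocol for one block with residual variance at most $1/10$ and with

$$I_1=O(Jb/\ell^{10}+\ell),\qquad I_2=O(a/\ell^{10}+\ell).$$

Let it accept when $E[F\mid\Pi]\ge F_0$. By Chebyshev's inequality and Lemma 3.5(i), its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at least $4/5-o(1)$. Lemma 3.6 turns it into a test of cost $(Jb/\ell^9,a/\ell^9)$ and changes each probability by $o(1)$. This contradicts Lemma 3.5(ii). ∎

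### 3.5 Lower Bounds

*Proof of the lower bounds in Theorem 3.1.* Put $\ell=\lceil d\log_2(c/\epsilon)\rceil$, which is large because $\epsilon\le\epsilon_0$. Changing $\epsilon$ by a constant factor changes $\sigma_d$ and $\kappa$ by a constant factor. We may therefore let a player announce a rounded answer or a rounded single-column entropy, using $O(\ell)$ bits. In particular, a protocol for $\mathcal I$ gives a protocol for $\mathcal H$.

*The term $\min(N,\epsilon^{-2})$.* Take a Gap-Hamming instance of length $n=\lfloor\min(N/4,\ \epsilon^{-2}/100)\rfloor$ and distance $\Delta$. For each $i$, create the four rows

$$(x_i,y_i),\quad(1-x_i,1-y_i),\quad(0,0),\quad(1,1).$$

Any further columns are constant. The marginals are fixed, and $\mathcal H=\log2+h_2(\Delta/(2n))$, where $h_2$ is the binary entropy.

Repeat and pad as in a grid table. The function $h_2$ increases on $[0,1/2]$ and has slope above $1$ on $[0,1/4]$. So the two cases differ in entropy by at least $1/(4\sqrt n)>2\epsilon$. In each of the three models, a method of cost $T$ gives a protocol with $O(T\log n)$ bits. By Lemma 2.1,

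$$T=\tilde\Omega\big(\min(N,\epsilon^{-2})\big).\tag{7}$$

*(a) Sketches.* If $c\le\ell^{28}$ or $N\le C_1\ell^{42}$, then (7) suffices. Otherwise give Alice the first column. Give Bob the other columns, viewed as one column with $c^{d-1}$ values. Choose

$$k_2=1,\qquad a=\ell^{14},\qquad b=c^{d-1}-1,$$

$$k_1=\Big\lfloor\min\Big(\frac{c-1}a,\frac1{(20C_1\epsilon)^2}\Big)\Big\rfloor,\qquad J=\Big\lfloor\frac1{20C_1\epsilon\sqrt{k_1}}\Big\rfloor.$$

Then $k_1J=\Omega(\sqrt{k_1}/\epsilon)$ and $C_1k_1abJ\le c^d/\epsilon\le2^\ell$.

If $C_1k_1abJ>N$, decrease $k_1$, $J$ or $b$ one unit at a time until this product is at most $N$, keeping $k_1,J\ge1$ and $b\ge\ell^{28}$. Each step loses a factor of at most $2$. In either case,

$$k_1Jb=\tilde\Omega\Big(\min\big\{N,\ c^{d-1}\min(\epsilon^{-2},\sqrt c/\epsilon)\big\}\Big).\tag{8}$$

Alice sends her sketch, and Bob announces the answer. Bob sends $O(\ell)<k_1\ell^3=ma/\ell^{11}$ bits. By Theorem 3.8, $T\ge k_1Jb/\ell^{11}$. Together with (7) and (8), this proves (a).

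*(b) Entry reads.* Use the same parameters with $d=2$. Alice holds the target and Bob holds the feature. We may assume $T\le2^\ell$.

Alice sends the count of each of her values before repetition. She then privately shuffles the rows of each value. Bob simulates the algorithm on the table sorted by target. He answers the $i$-th distinct read within a target value using the $i$-th row in Alice's order. This is distributed as a run on a random reordering of the table, so it is correct with probability $2/3$. Bob already knows the padding rows.

Alice supplies a row by sending its index before repetition, which takes $\ell$ bits. She begins with one row per value. When Bob runs out for some value, he names its block. Alice then doubles the supply for all $a$ values of that block, as far as rows remain.

Each block is named $O(\ell)$ times, so Bob sends $O(k_1\ell^2)<k_1\ell^3$ bits. Alice sends $O(a\ell(T+k_1))$ bits. Theorem 3.8 gives $T+k_1=\Omega(k_1Jb/\ell^{26})$. Since $b\ge\ell^{28}$, we get $T=\tilde\Omega(k_1Jb)$, and (b) follows as before.

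*(c) Indexes.* Both players simulate the query algorithm, and the owner of each probed bit sends it. This uses $T$ bits in total. Put $c'=\min(c,\sqrt N)$ and choose

$$J=1,\qquad k_1=k_2=\Big\lfloor\frac1{20C_1\epsilon}\Big\rfloor,\qquad a=b=\Big\lfloor\frac{c'}{C_1k_1}\Big\rfloor.$$

If $a<\ell^{14}$, then $c'/\epsilon=\tilde O(\epsilon^{-2})$, and (7) suffices. Otherwise both columns have at most $c$ values, and Theorem 3.8 gives $T=\Omega(k_1^2a/\ell^{11})=\tilde\Omega(c'/\epsilon)$. Together with (7), this proves (c). ∎

**Discussion.** The exponent $3/2$ can be read from (2). For two columns, a level with $M\ge c^2$ rows contributes at most $c^2/M$ to the entropy. Resolving it requires about $\min\{c,\,(c^2/(\epsilon M))^2\}$ values per column, at $M/c$ rows per value. When $c\le\epsilon^{-2}$, the product peaks at $M=c^{3/2}/\epsilon$.

The theorem also separates the models. For $c=N$ and small constant $\epsilon$, every sketch needs $\tilde\Omega(N)$ bits, while an index needs only $\tilde O(\sqrt N)$ probes.

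## 4 APPLICATION

We return to the two queries of [1]. There are $C$ features and one target, and nothing is preprocessed. Let $\mathcal I_j$ be the mutual information of feature $j$ with the target, and let $\alpha\le1/2$ be the allowed failure probability.

Both algorithms work in stages $t=1,2,\dots$, with accuracy $\epsilon_t=2^{-t}$. Stage $t$ builds $O(\log(Ct^2/\alpha))$ independent sketches of the target by rule (3). All undecided features share these sketches. The estimate $\hat{\mathcal I}_j$ is the median of the resulting estimates with weight (b).

### 4.1 Ranking

The query asks for the $K$ largest scores. Let $K'$ be the number of places still unfilled. Among the undecided features, accept $j$ if $\hat{\mathcal I}_j$ exceeds the $(K'+1)$-th largest estimate by more than $2\epsilon_t$. Reject $j$ if $\hat{\mathcal I}_j$ is more than $2\epsilon_t$ below the $K'$-th largest estimate. Stop when the remaining decisions are forced.

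Write $\mathcal I_{[K]}$ for the $K$-th largest score. The *gap* of $j$ is $\mathcal I_j-\mathcal I_{[K+1]}$ if $j$ is in the top $K$, and $\mathcal I_{[K]}-\mathcal I_j$ otherwise.

### 4.2 Filtering

The query asks for all features with $\mathcal I_j\ge\eta$. Decide feature $j$ as soon as $|\hat{\mathcal I}_j-\eta|>\epsilon_t$. Its *gap* is $|\mathcal I_j-\eta|$.

### 4.3 Analysis

**Theorem 4.1.** *Suppose feature $j$ has gap at least $\delta_j\in(0,1/2]$, and let $\delta=\min_j\delta_j$. With probability at least $1-\alpha$, each algorithm is correct and reads*

$$\tilde O\big(\sigma_2(\delta_j)\log(C/\alpha)\big)\ \text{ entries of feature }j$$

*and $\tilde O\big((c^2/\delta+\delta^{-2})\log(C/\alpha)\big)$ entries of the target.*

*Proof.* By a union bound, with probability at least $1-\alpha$, every estimate at every stage $t$ has error at most $\epsilon_t$. The order statistics of the estimates then have error at most $\epsilon_t$ too, so every decision is correct.

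Removing correctly decided features does not decrease any remaining gap. Hence feature $j$ is decided once $4\epsilon_t<\delta_j$.

One estimate at stage $t$ reads $\tilde O(\sigma_2(\epsilon_t))$ entries of a feature. One target sketch requires only the rows with $u(i)\le M_L/N$, and there are $\tilde O(c^2/\epsilon_t+\epsilon_t^{-2})$ of these. Summing over stages gives both bounds. ∎

**Theorem 4.2.** *Let $c\ge3$, $N\ge16$ and $\delta\le\epsilon_0/2$. Suppose that, whenever all gaps are at least $\delta$, a filtering algorithm is correct with probability at least $9/10$ and reads at most $T$ feature entries in expectation. Then $T=\tilde\Omega(C\,\sigma_2(\delta))$, even if the target is free.*

*Proof.* Fix $\eta$, and fix any distribution on target–feature pairs with gap at least $\delta$. Given such a pair, draw $C-1$ further features independently from the conditional distribution given the target. Insert the real feature at a uniformly random position and run the algorithm.

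That position is independent of the resulting table. So the real feature receives at most $T/C$ reads in expectation. Stopping after $10T/C$ reads gives error probability at most $1/5$.

By the minimax theorem, one randomized algorithm achieves the same cost and error on every pair with gap at least $\delta$. Binary search over $\eta\in[0,\log c]$, with each step amplified by majority vote, then approximates $\mathcal I$ within $2\delta$ using $\tilde O(T/C)$ reads. A step whose threshold is within $\delta$ of $\mathcal I$ may go either way without harm. Now apply Theorem 3.1(b). ∎

**Discussion.** At a small constant gap and for large $N$, reading all columns on a uniform subsample costs $\tilde\Theta(Cc^2)$ entries. Theorem 4.1 reduces this to $\tilde O\big((c^2+Cc)\log(C/\alpha)\big)$. Theorem 4.2 shows that the term $Cc$ is necessary.

## 5 RELATED WORK

Wang and Ding [1] introduced the ranking and filtering problems studied here, and Chen and Wang [12] gave faster approximate versions. Both use uniform subsamples. The optimal rates for independent samples are due to Valiant and Valiant [2], Wu and Yang [3], and Jiao et al. [4]. The use of moment-matched priors comes from these works. Our stopping rules are standard successive elimination [13].

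Santos, Korn and Freire [14] build sampling-based sketches for mutual information across tables. We know of no earlier matching bounds for the size of such sketches. Streaming algorithms approximate entropy and mutual information in very small space [15, 16], but they see the entries of a row together, so they need a separate summary for every pair of columns. Sampling both values and rows is known from join estimation [17, 18]. Identity (2) is an antithetic multilevel decomposition in the sense of [19].

Hadar et al. [20] determine the communication needed to estimate binary and Gaussian correlations. Gopalan et al. [21] study the expectation of a known function when each party holds one marginal of a product distribution. Weight (c) is their debiasing identity. They also prove a tradeoff between the two parties' communication, for functions of small discrepancy. In our problem the joint distribution is itself the unknown, and the hardness comes from matched moments.

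Verbin and Yu [22] hide parities of several coordinates from one-way protocols. Lemma 3.3 allows any number of rounds and any priors with matching moments. Its greedy partition follows the lifting literature [23], in a form close to that of Fei, Minzer and Wang [24], who also combine it with hypercontractivity. Lemma 3.2 is a level inequality of the type proved for global functions by Keller, Lifshitz and Marcus [25]. To our knowledge, the new step is to bound a test at complex planting rates, so that the priors can be exchanged one cell at a time.

## 6 CONCLUSION

We determined, up to logarithmic factors, the cost of approximating empirical mutual information by per-column sketches, by adaptive reads against a known target, and by per-column indexes. Uniform subsampling is polynomially worse than the optimum in all three models. A single rule that samples both rows and values attains each optimum.

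Several questions remain. The logarithmic factors in our lower bounds are large, and we have not optimized them. The analysis assumes fully random hash functions, and we report no experiments. For three or more columns we settle the sketch size, but leave open the optimal dependence of index cost on $\epsilon$.
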